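# The Largest Box of Noise for Convex Relaxations of the Frisch-Kalman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Rantzer and Qiu relaxed the Frisch-Kalman problem to a semidefinite program. They asked for a ball or a box of noise variances on which it is tight, and found a ball. This paper determines how large a box can be. Let the true covariance have size $n$, corank $d=qn$ and smallest positive eigenvalue $\sigma$. For every such covariance, and every relaxation that replaces their rank-constrained squared norm by a convex minorant, the sides of a box of tightness have geometric mean at most
$$\frac{4q^{3/2}}{(1+\sqrt q)^2}\,\sigma .$$
If the kernel is uniformly random and $d^2/n\to\infty$, one semidefinite program attains this bound asymptotically. For the original program, the bound for cubes drops to $(16/(3\pi)+o(1))q^{3/2}\sigma$ as $q\to0$, and this is attained under the same conditions.

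## I. Introduction

Linear relations among variables usually have to be inferred from noisy measurements. In the Frisch-Kalman scheme [2], the observed covariance is $\Sigma=\hat\Omega+\Delta$, where $\hat\Omega$ is positive semidefinite and $\Delta$ is nonnegative and diagonal. The relations form the kernel of $\hat\Omega$. Finding a decomposition of least rank is NP-hard [3], so convex methods such as trace minimization [4] are used instead.

Zhao, Rantzer and Qiu [1] proposed a method for small noise. They minimize $\|\Delta\|_F^2$ under a rank constraint and pass to a dual semidefinite program (SDP), following [5]. They give an implicit sufficient condition for tightness and ask for an explicit region, either a ball or a box. Their Corollary 1 supplies a ball. Local exactness results for more general relaxations appear in [6].

A box describes the situation in which each sensor has its own noise bound, and a ball in high dimension contains only small boxes. How large can the box be? Would a better relaxation, or a better-placed covariance, make it larger?

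In this paper, we prove an explicit upper bound for every covariance and every convex surrogate of the rank-constrained norm. The proof uses a matrix martingale whose inverse is a dual certificate. The Gaussian covariances used in the experiments of [1] attain the bound asymptotically when the number of relations $d$ is much larger than $\sqrt n$. For $\sqrt n\ll d\ll n$, we also find the best constant for the program of [1], which falls short by the factor $3\pi/4$. For Gaussian covariances with $n\le(1/2-\eta)d^2$, that program is tight with high probability on a cube at least $c_\eta\sqrt d$ times wider than its ball guarantees.

Section II describes the relaxations and their certificates. Section III proves the upper bounds, and Section IV shows when they are attained. Section V compares them with earlier results, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_0$ for the symmetric, positive semidefinite and zero-diagonal symmetric matrices. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm of the $r$ largest singular values is $\|\cdot\|_r$. The indicator vector of a set $S$ is $\mathbf 1_S$. The letters $c,C$ denote positive constants, which are absolute unless subscripted.

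Throughout, $\hat\Omega\in\mathbb S^n_+$ has rank $r$ with $1\le r<n$, and
$$d=n-r,\qquad q=d/n,\qquad \sigma=\sigma_r(\hat\Omega).$$
Let $V\in\mathbb R^{n\times d}$ be an isometry onto $\ker\hat\Omega$, with rows $v_i^T$. Put $\ell_i=\|v_i\|^2$, so that $\sum_i\ell_i=d$. Define
$$\mathcal V(X)=(v_i^TXv_i)_{i\le n},\qquad \mathcal C_L=\{X\in\mathbb S^d:-LI\preceq X\preceq I\}\quad(L\ge1).$$

### B. The Problem and Its Relaxations

Let $\Sigma=\hat\Omega+\Delta$, where $\Delta=\operatorname{Diag}(\delta)$ and $\delta\in(0,\infty)^n$. Call $\Omega$ *feasible* if $0\preceq\Omega\preceq\Sigma$ and $\Sigma-\Omega$ is diagonal. The problem studied in [1] is
$$\min\{\|\Sigma-\Omega\|_F^2:\ \Omega\text{ feasible},\ \operatorname{rank}\Omega\le r\},\tag{1}$$
and the relaxation proposed there is
$$\max_{\Lambda\in\mathbb S_0^n}\ -\|\Sigma+\Lambda\|_r^2+2\langle\Lambda,\Sigma\rangle+\|\Sigma\|_F^2 .\tag{2}$$

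We also consider a wider class. A *convex surrogate* is a convex function $F:\mathbb S^n_+\to\mathbb R$ such that $F(\Omega)\le\|\Omega\|_F^2$ whenever $\operatorname{rank}\Omega\le r$. It may depend on $\Sigma$ and need not be computable. It gives the relaxation
$$\inf\{F(\Omega)-2\langle\Sigma,\Omega\rangle+\|\Sigma\|_F^2:\ \Omega\text{ feasible}\}.\tag{3}$$
One example is the squared low-rank inducing norm
$$F_r(\Omega)=\max_M\{2\langle M,\Omega\rangle-\|M\|_r^2\},$$
for which (3) is an SDP [5].

The values of (2) and (3) are at most that of (1), which is at most $\|\Delta\|_F^2$. We call a relaxation *tight at $\delta$* if its value equals $\|\Delta\|_F^2$, so that it certifies $\hat\Omega$ as a solution of (1).

The next lemma gives optimality conditions of the kind used in [5]. Sufficiency in part (i), with strict inequality, is Theorem 2 of [1].

**Lemma 1.**

(i) Relaxation (2) is tight at $\delta$ if and only if $\delta=\mathcal V(X)$ for some $X$ with $\|X\|\le\sigma$.

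(ii) If (3) is tight at $\delta$ for some surrogate, then $\delta=\mathcal V(X)$ for some $X\preceq\sigma I$. Conversely, this condition makes (3) tight for $F=F_r$.

*Proof.* (i) The objective of (2) equals
$$\min_{\operatorname{rank}\Omega\le r}\|\Sigma+\Lambda-\Omega\|_F^2-\|\Lambda\|_F^2 .$$
It tends to $-\infty$ as $\|\Lambda\|\to\infty$, so its maximum is attained. It equals $\|\Delta\|_F^2$ exactly when $\hat\Omega$ is a best rank-$r$ approximation of $\Sigma+\Lambda$. By the Schmidt-Mirsky theorem, this means that $\Delta+\Lambda=VXV^T$ with $\|X\|\le\sigma$.

(ii) Let $\Phi$ be the objective of (3). Under tightness, $\hat\Omega$ minimizes $\Phi$. The constraint $\Omega\preceq\Sigma$ is inactive there, so convexity allows us to drop it. The affine constraint holds at $\Sigma\succ0$. Hence there is a Lagrange multiplier $\Lambda\in\mathbb S_0^n$ with
$$\Phi(\Omega)+2\langle\Lambda,\Sigma-\Omega\rangle\ge\|\Delta\|_F^2\qquad\text{for all }\Omega\succeq0 .$$
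If also $\operatorname{rank}\Omega\le r$, this gives $\|\Sigma+\Lambda-\Omega\|_F\ge\|\Sigma+\Lambda-\hat\Omega\|_F$.

Differentiating along $\Omega=(I+tB)\hat\Omega(I+tB)^T$, for arbitrary $B$, yields $(\Delta+\Lambda)\hat\Omega=0$. Thus $\Delta+\Lambda=VXV^T$. If $X$ had an eigenvalue above $\sigma$, exchanging that spectral term for the smallest one of $\hat\Omega$ would reduce the distance. Therefore $X\preceq\sigma I$.

Conversely, put $\Lambda=VXV^T-\Delta$ and $M=\hat\Omega+VX_+V^T$, where $X_+$ is the positive part of $X$. Then $M\succeq\Sigma+\Lambda$ and $\|M\|_r=\|\hat\Omega\|_F$. Every feasible $\Omega$ satisfies $\langle\Lambda,\Omega\rangle=\langle\Lambda,\hat\Omega\rangle=-\langle\Delta,\hat\Omega\rangle$. For $F=F_r$ it follows that
$$\Phi(\Omega)\ge2\langle\Lambda,\Omega\rangle-\|\hat\Omega\|_F^2+\|\Sigma\|_F^2=\|\Delta\|_F^2 .\qquad\blacksquare$$

Algorithm 1 of [1] outputs a truncated SVD of $\Sigma+\Lambda$. By the proof of (i), it can return $\hat\Omega$ only when (2) is tight.

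Let $\beta_0$ be the supremum of all $\beta\ge0$ such that (2) is tight throughout $(0,\beta\sigma]^n$. Define $\beta_+$ in the same way for (3) with $F=F_r$. By Lemma 1, $\beta_0\le\beta_+$, and both depend only on $\ker\hat\Omega$.

## III. Limits on Tight Relaxation

Put $Z=\sigma I-X$ in Lemma 1. Tightness of any of the relaxations then requires
$$Z\succeq0,\qquad v_i^TZv_i=\sigma\ell_i-\delta_i\quad(i=1,\dots,n).\tag{4}$$
On a box, these $n$ values vary independently. The following lemma limits such variation for a positive semidefinite form in $d$ variables.

**Lemma 2.** Let $v_1,\dots,v_n\in\mathbb R^d$ be arbitrary, and let $Z$ be a random matrix taking finitely many values in $\mathbb S^d_+$. If the variables $b_i=v_i^TZv_i$ are positive and independent, then
$$\sum_{i=1}^n\frac{\operatorname{Var}(\sqrt{b_i})}{\mathbb E b_i}\le d .$$

*Proof.* Fix $\varepsilon>0$. Put $\theta_i=\sqrt{b_i}/\mathbb E\sqrt{b_i}$ and $R_0=\mathbb EZ+\varepsilon I$, and define
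$$a_i=v_i^TR_{i-1}v_i,\qquad R_i=R_{i-1}+\frac{\theta_i-1}{a_i}\,R_{i-1}v_iv_i^TR_{i-1}.$$
Equivalently, $R_i=R_{i-1}^{1/2}(I+(\theta_i-1)P_i)R_{i-1}^{1/2}$, where $P_i$ projects orthogonally onto the span of $R_{i-1}^{1/2}v_i$. Since $\theta_i>0$, induction gives $R_i\succ0$ and
$$R_i^{-1}=R_{i-1}^{-1}+\frac{\theta_i^{-1}-1}{a_i}\,v_iv_i^T .$$

The matrix $R_{i-1}$ depends only on $b_1,\dots,b_{i-1}$, and $\mathbb E\theta_i=1$. Hence $\mathbb ER_i=R_0$ for all $i$, and $\mathbb Ea_i=\mathbb Eb_i+\varepsilon\|v_i\|^2$. Moreover, $b_i$ is independent of $a_i$, and
$$\mathbb E[b_i(\theta_i^{-1}-1)]=(\mathbb E\sqrt{b_i})^2-\mathbb Eb_i=-\operatorname{Var}(\sqrt{b_i}).$$
Using Jensen's inequality in the last step, we obtain
$$0\le\mathbb E\langle Z,R_n^{-1}\rangle=\langle\mathbb EZ,R_0^{-1}\rangle-\sum_i\operatorname{Var}(\sqrt{b_i})\,\mathbb E\frac1{a_i}\le d-\sum_i\frac{\operatorname{Var}(\sqrt{b_i})}{\mathbb Eb_i+\varepsilon\|v_i\|^2}.$$
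Now let $\varepsilon\to0$. $\blacksquare$

The idea of following an inverse through rank-one updates comes from the barrier method [7] and its randomized form [8]. The updates above are chosen to make the whole matrix $R_i$ a martingale.

**Theorem 1.** Let $\hat\Omega\in\mathbb S^n_+$ have rank $1\le r<n$, and let $\mathcal B\subset(0,\infty)^n$ be an axis-parallel box with sides $s_1,\dots,s_n$. Suppose that at each $\delta\in\mathcal B$, either (2) or some relaxation (3) is tight. Then
$$\Big(\prod_{i=1}^ns_i\Big)^{1/n}\le\beta_\star(q)\,\sigma,\qquad\text{where}\quad\beta_\star(q)=\frac{4q^{3/2}}{(1+\sqrt q)^2}.$$
In particular, $\beta_0\le\beta_+\le\beta_\star(q)$.

*Proof.* We may assume that all $s_i>0$. By (4), after an arbitrarily small shrinking of the box, $\sqrt{\sigma\ell_i-\delta_i}$ ranges over a closed interval $[x_i',x_i]$ with $x_i'>0$. Put
$$t_i=\frac{x_i-x_i'}{x_i+x_i'},\qquad h(t)=\frac{4t}{(1+t)^2}.$$
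Then $s_i=x_i^2-x_i'^2=x_i^2h(t_i)\le\sigma\ell_ih(t_i)$.

Choose a random vertex with independent coordinates, giving $x_i$ the probability $x_i'/(x_i+x_i')$. Fix a solution $Z$ of (4) at each vertex. Then
$$\mathbb E\sqrt{b_i}=\frac{2x_ix_i'}{x_i+x_i'},\qquad\mathbb Eb_i=x_ix_i',$$
so Lemma 2 gives $\sum_it_i^2\le d$. The mean of the $t_i$ is therefore at most $\sqrt q$.

The function $h$ is increasing and concave on $[0,1]$. By the arithmetic-geometric mean inequality,
$$\Big(\prod_is_i\Big)^{1/n}\le\sigma\Big(\frac1n\sum_i\ell_i\Big)\Big(\frac1n\sum_ih(t_i)\Big)\le\sigma q\,h(\sqrt q)=\beta_\star(q)\sigma .\qquad\blacksquare$$

### A. Refined Analysis

For small $q$, the bound is asymptotic to $4q^{3/2}$. Relaxation (2) also requires $X\succeq-\sigma I$, which lowers the constant. The next lemma uses the intrinsic freeness mechanism of [9], and we prove it directly.

**Lemma 3.** Let $B_1,\dots,B_n\in\mathbb S^d$ satisfy $\sum_kB_k^2\preceq I$, and suppose that their Gram matrix $(\langle B_k,B_l\rangle)$ has norm at most $\kappa^2$. Let $Y=\sum_k\xi_kB_k$, where the $\xi_k$ are independent uniform signs. Then, uniformly in $n$, $d$ and the $B_k$,
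$$\mathbb E\|Y\|_*\le\Big(\frac8{3\pi}+o(1)\Big)d\qquad\text{as }\kappa\to0 .$$

*Proof.* Fix $t>0$. Put $R=(tI+\mathrm iY)^{-1}$ and $\mu(t)=d^{-1}\mathbb E\operatorname{tr}R$. The third derivative of $\operatorname{tr}R$ in $\xi_k$ is bounded by $6t^{-4}\kappa\|B_k\|_F^2$, and $\sum_k\|B_k\|_F^2\le d$. Replacing the signs one at a time by standard Gaussians thus changes $\mu(t)$ by $O_t(\kappa)$. We estimate $\mu(t)$ in the Gaussian case.

By symmetry and operator convexity of the inverse,
$$M:=\mathbb ER=t\,\mathbb E(t^2I+Y^2)^{-1}\succeq\frac t{1+t^2}I .$$
Let $\Psi(A)=\sum_kB_kAB_k$. Gaussian integration by parts gives $I=tM+\mathbb E[\Psi(R)R]$. Multiply by $M^{-1}$, take the trace and apply the Gaussian covariance identity:
$$\operatorname{tr}M^{-1}=td+\operatorname{tr}\Psi(M)-\int_0^1\mathbb E\sum_l\operatorname{tr}\big[\Psi(RB_lR)\,R_\rho B_lR_\rho M^{-1}\big]\,d\rho .\tag{5}$$
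Here $R_\rho$ is formed from a copy of $\xi$ having correlation $\rho$ with $\xi$.

As an operator on matrices, $\Psi$ has squared Hilbert-Schmidt norm $\sum_{k,l}\langle B_k,B_l\rangle^2\le\kappa^2d$. The Gram bound also gives $\sum_l\|\Theta(B_l)\|_F^2\le\kappa^2\|\Theta\|_{HS}^2$ for every linear map $\Theta$. Hence
$$\sum_l\|\Psi(RB_lR)\|_F^2\le t^{-4}\kappa^4d .$$
By Cauchy-Schwarz, the integral in (5) is $O_t(\kappa^2d)$.

Since $\operatorname{tr}\Psi(M)\le\operatorname{tr}M$ and $\operatorname{tr}M^{-1}\ge d/\mu$, we obtain $1/\mu\le t+\mu+O_t(\kappa^2)$. Therefore, for signs as well as Gaussians, $\liminf\mu(t)\ge m(t)$, where $m(t)\in(0,1)$ solves $1/m-m=t$.

Finally,
$$\frac1d\,\mathbb E\|Y\|_*=\frac2\pi\int_0^\infty(1-t\mu(t))\,dt,$$
and the integrand lies between $0$ and $(1+t^2)^{-1}$. Since $1-tm=m^2$, Fatou's lemma bounds the upper limit by
$$\frac2\pi\int_0^\infty m(t)^2\,dt=\frac2\pi\int_0^1(1+m^2)\,dm=\frac8{3\pi}.\qquad\blacksquare$$

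The matrices $v_iv_i^T$ need not have a small Gram matrix after normalization. We obtain one by discarding a vanishing fraction of the directions in noise space.

**Theorem 2.** As $q\to0$, uniformly over $n$ and $\hat\Omega$,
$$\beta_0\le\Big(\frac{16}{3\pi}+o(1)\Big)q^{3/2}.$$

*Proof.* The compact symmetric convex set $\mathcal V(\mathcal C_1)$ contains $[0,\beta_0]^n$, so it contains $[-\beta_0/2,\beta_0/2]^n$. Comparing support functions gives
$$\frac{\beta_0}2\|y\|_1\le\Big\|\sum_iy_iv_iv_i^T\Big\|_*\qquad(y\in\mathbb R^n).\tag{6}$$

Put $w_i=(\ell_i+q^{3/2})^{-1/2}$ and $A_i=w_iv_iv_i^T$. Then $\sum_iA_i^2\preceq I$, so the Gram matrix $H$ of the $A_i$ has trace at most $d$. Let $\Pi$ be its spectral projector for the interval $[0,\sqrt q]$. Then $\operatorname{tr}(I-\Pi)\le n\sqrt q$.

The matrices $B_i=\sum_j\Pi_{ij}A_j$ satisfy $\sum_iB_i^2\preceq\sum_iA_i^2$, because $\Pi$ is a contraction. Their Gram matrix is $\Pi H\Pi\preceq\sqrt q\,I$.

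In (6), take $y_i=w_i(\Pi\xi)_i$ with random signs $\xi$. The right side becomes $\|\sum_i\xi_iB_i\|_*$, whose mean is at most $(8/(3\pi)+o(1))d$ by Lemma 3. On the left, Jensen's inequality and $w_i\le q^{-3/4}$ give
$$\mathbb E\|y\|_1\ge\mathbb E\langle\xi,y\rangle=\sum_iw_i\Pi_{ii}\ge\frac n{\sqrt{q+q^{3/2}}}-nq^{-1/4}=(1-o(1))\frac n{\sqrt q}.$$
The result follows. $\blacksquare$

## IV. Covariances That Attain the Limits

### A. The Gaussian Model

From now on, $\ker\hat\Omega$ is uniformly distributed. This holds for the Gaussian loadings of [1]. We may take $V=G(G^TG)^{-1/2}$, where $G\in\mathbb R^{n\times d}$ has independent standard Gaussian rows $g_i^T$. Put
$$W=(G^TG/n)^{1/2},\qquad\mathcal G(X)=(g_i^TXg_i/n)_{i\le n}=\mathcal V(WXW).$$
We assume $d<n\le d^2$. "With high probability" means with probability tending to one as $d\to\infty$.

We use three standard facts. In the last two, $|S|=\lfloor an\rfloor$ for a fixed $a\in(0,1)$, and spectral distributions converge in probability.

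**(F1)** With high probability, the spectrum of $W$ lies within $o(1)$ of $[1-\sqrt q,1+\sqrt q]$ [10]. By chi-square tail bounds, $\ell_i$ and $\|g_i\|^2/n$ equal $q+o(1)$ uniformly in $i$.

**(F2)** Let $D=|S|^{-1}\sum_{i\in S}g_ig_i^T-|S^c|^{-1}\sum_{i\notin S}g_ig_i^T$ and $s^2=q/(a(1-a))$. If $q\to0$, the spectral distribution of $D/s$ tends to the semicircle law $\mu_{sc}$ on $[-2,2]$. Indeed, each sample covariance has a semicircle limit after centering and scaling [11], and the two are asymptotically free by orthogonal invariance [12].

**(F3)** Write $a=\sin^2\varphi$ and suppose that $q\to\sin^2\psi$, with $\varphi,\psi\in(0,\pi/2)$. The spectral distribution of $J=\sum_{i\in S}v_iv_i^T$ tends to Wachter's law $\nu$ on $[0,1]$ [13]. Its mean is $a$, and the least point of its support is $\sin^2\max(\varphi-\psi,0)$.

### B. From Average Certificates to Exact Ones

For $y\in\mathbb R^n$ and $\tau\in\mathbb R$, define a random matrix and a norm by
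$$T=\frac1d\Big(\sum_iy_i(g_ig_i^T-I)+\tau I\Big),\qquad K(y,\tau)=|\tau|+\min_{y=u+z}\big(\|u\|_1+\sqrt d\,\|z\|_2\big).$$
Let $\operatorname{tail}(y)$ be $\sqrt d$ times the Euclidean norm of $y$ after its $4d$ entries of largest magnitude are deleted. Let $p_L$ be the support function of $\mathcal C_L$, so that $\|A\|_*\le p_L(A)\le L\|A\|_*$.

**Lemma 4.** Fix $L\ge1$ and $\varepsilon\in(0,1/6]$. For large $d$, we have $cK\le\mathbb E\|T\|_*\le CK$. With high probability, $\|T\|_*\le CK$ for all $(y,\tau)$, and
$$|p_L(T)-\mathbb Ep_L(T)|\le CL\varepsilon+C_{\varepsilon,L}\frac{\sqrt{n+d\log d}}d\operatorname{tail}(y)\tag{7}$$
whenever $K\le1$. On this set, $\operatorname{tail}(y)\le1$.

*Proof.* *Expectations.* Apply the triangle inequality to the part $u$. To the part $z$, apply $\|A\|_*\le\sqrt d\|A\|_F$ and $\mathbb E\|g_ig_i^T-I\|_F^2=d^2+d$. This gives $(\mathbb E\|T\|_*^2)^{1/2}\le CK$.

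By duality, there is $b$ with $\|b\|_\infty\le1$, $\|b\|_2\le\sqrt d$ and $\langle b,y\rangle=K(y,0)$. Put $X=d^{-1}\sum_ib_i(g_ig_i^T-I)$. Bernstein's inequality and a net of the sphere give $\mathbb P(\|X\|>t)\le e^{-cdt}$ for $t\ge C$. Therefore
$$K(y,0)\le\mathbb E\langle X,T\rangle\le C\,\mathbb E\|T\|_*+o(1)K(y,\tau).$$
Together with $|\tau|=|\mathbb E\operatorname{tr}T|\le\mathbb E\|T\|_*$, this proves the lower bound.

*A net.* Let $K\le1$. Order the indices by decreasing $|y_i|$. Let $I_1$ consist of the first $\lfloor\sqrt d\rfloor$, let $I_2$ complete the first $\min(4d,n)$, and let $I_3$ contain the rest.

An optimal decomposition $y=u+z$ gives $\|y_{I_1\cup I_2}\|_1\le2$, and hence $\|y_{I_3}\|_\infty\le1/(2d)$. Using also $\|y_{I_3}\|_2^2=\langle y_{I_3},u+z\rangle$, we find
$$\|y_{I_1}\|_2^2\le4,\qquad\|y_{I_2}\|_2^2\le C/\sqrt d,\qquad\|y_{I_3}\|_2^2\le1/d .$$

Round $\tau$ toward zero to a multiple of $\varepsilon$. Round each $y_i$ toward zero to an element of
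$$\{0\}\cup\{\pm\varepsilon(nd)^{-1/2}(1+\varepsilon)^j:\ j=0,1,\dots\}.$$
The result stays in the unit ball of $K$ and moves by at most $3\varepsilon$.

Only $O_\varepsilon(\log d)$ values occur, so there are $\exp O_\varepsilon(\log^2d)$ multisets of entries. The exponents on $I_3$ satisfy $\sum_i(1+\varepsilon)^{2j_i}\le n/\varepsilon^2$. Thus $\sum_ij_i=O_\varepsilon(n)$, and the net has $\exp O_\varepsilon(n+d\log d)$ points.

*Concentration.* Project each $g_i$ onto the ball of radius $2\sqrt d$. With high probability no row changes, and $\mathbb Ep_L(T)$ changes by $o(1)$ uniformly on $K\le1$. Let $f$ denote $p_L(T)$ after this projection. As a function of the rows in a set $I$, it is Lipschitz with constant $4L\|y_I\|_2/\sqrt d$.

Let $\mathbb E_3$ integrate the rows in $I_3$, and let $\mathbb E_{23}$ integrate those in $I_2\cup I_3$. We apply Gaussian concentration to three differences.

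- The difference $f-\mathbb E_3f$ exceeds $t\operatorname{tail}(y)$ in magnitude with probability at most $2e^{-c_Lt^2d^2}$. A suitable $t=C_{\varepsilon,L}\sqrt{n+d\log d}/d$ allows a union bound over the net.
- The difference $\mathbb E_3f-\mathbb E_{23}f$ exceeds $\varepsilon$ in magnitude with probability at most $2e^{-c_L\varepsilon^2d^{3/2}}$. It depends on $y_{I_3}$ only through its multiset of entries, so there are $\exp O_\varepsilon(d\log d)$ such variables.
- The difference $\mathbb E_{23}f-\mathbb Ef$ exceeds $\varepsilon$ in magnitude with probability at most $2e^{-c_L\varepsilon^2d}$. It depends on $y_{I_2\cup I_3}$ only through its multiset of entries, so there are $\exp O_\varepsilon(\sqrt d\log d)$ such variables.

Union bounds prove (7) on the net. Taking $L=1$ and $\varepsilon=1/6$ bounds $\|T\|_*$ on a $1/2$-net, so $\|T\|_*\le CK$ everywhere. This bound extends (7) to the unit ball, since rounding does not increase $\operatorname{tail}(y)$. $\blacksquare$

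Let $\mathcal A_L$ be the set of vectors $\mathbb E\,\mathcal G(X)$, where $X$ ranges over measurable functions of $G$ with values in $\mathcal C_L$. This set is deterministic, convex and invariant under permutations of the coordinates.

**Lemma 5.** Fix $L\ge1$, $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$. The following hold with high probability.

(i) If $n=o(d^2)$, then $(1-\varepsilon)\mathcal A_L\subset\mathcal G(\mathcal C_L)$.

(ii) If $n\le(1/2-\eta)d^2$, then every $e\in\mathbb R^n$ equals $\mathcal V(X)$ for some $X$ with $\|X\|\le C_\eta q^{-3/2}\|e\|_\infty$.

*Proof.* (i) Take $\tau=\sum_iy_i$. The support function of $\mathcal G(\mathcal C_L)$ at $y$ is $q\,p_L(T)$, while that of $\mathcal A_L$ is at most $q\,\mathbb Ep_L(T)$. Since $\mathbb Ep_L(T)\ge cK$, Lemma 4 with a sufficiently small tolerance gives $p_L(T)\ge(1-\varepsilon)\mathbb Ep_L(T)$ for all $y$.

(ii) It suffices to prove $\|T\|_*\ge c_\eta$ whenever $K=1$. Indeed, $K\ge\sqrt q\|y\|_1$, so $\mathcal G(\mathcal C_1)$ then contains $[-c_\eta q^{3/2},c_\eta q^{3/2}]^n$. The claim follows because $\|W\|^2\le5$ by (F1).

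Lemma 4 gives an absolute $\theta>0$ such that $\|T\|_*\ge c$ whenever $K=1$ and $\operatorname{tail}(y)\le\theta$. For the remaining vectors we use a volume argument in the manner of [14].

Put $N=d(d+1)/2$. Weyl's integration formula and Mehta's integral [15], together with $|\lambda-\lambda'|^2\le(1+\lambda^2)(1+\lambda'^2)$, give
$$\int_{\mathbb S^d}\det(I+Z^2)^{-d}\,dZ\le\pi^d(2\pi)^{d(d-1)/4}\prod_{j=1}^d\frac{\Gamma(3/2)}{\Gamma(1+j/2)}\le\Big(\frac C{\sqrt d}\Big)^N.\tag{8}$$
The integrand is at least $e^{-d^2}$ on $\{\|Z\|_*\le d\}$. This set therefore also has volume at most $(C/\sqrt d)^N$.

Fix $y$ with $\operatorname{tail}(y)>\theta$. Clip its entries at the $4d$-th largest magnitude to obtain $\tilde y$, and put $\rho=\|\tilde y\|_2$. Then $\rho\ge\theta/\sqrt d$ and $\tilde y_i^2\le\rho^2/(4d)$. Concavity of $\log(1+x)$ gives
$$\big|\mathbb Ee^{\mathrm i\langle Z,\,d\cdot T\rangle}\big|=\prod_i\det(I+4y_i^2Z^2)^{-1/4}\le\det(I+\rho^2Z^2/d)^{-d}.$$
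By Fourier inversion and (8), the matrix $d\cdot T$ has density at most $(C\sqrt d/\theta)^N$. Hence $\mathbb P(\|T\|_*\le t)\le(Ct/\theta)^N$.

The set $\{K=1,\ \operatorname{tail}(y)>\theta\}$ contains a $ct$-net of size at most $(C/t)^{n+1}$. Since $n+1\le(1-\eta)N$, a small $t=t(\eta)$ ensures that $\|T\|_*>t$ on this net with high probability. The bound $\|T\|_*\le CK$ then gives $\|T\|_*\ge t/2$ on the whole set. $\blacksquare$

### C. The Largest Cube

**Theorem 3.** Let $\ker\hat\Omega$ be uniformly distributed, and let $d\to\infty$.

(a) If $n\le(1/2-\eta)d^2$ for a fixed $\eta>0$, then $c_\eta q^{3/2}\le\beta_0\le\beta_+\le4q^{3/2}$ with high probability.

(b) If $d^2/n\to\infty$, then $\beta_+/\beta_\star(q)\to1$ in probability.

(c) If $d^2/n\to\infty$ and $q\to0$, then $\beta_0/q^{3/2}\to16/(3\pi)$ in probability.

*Proof.* The upper bounds are Theorems 1 and 2. The lower bound in (a) is Lemma 5(ii). For (b) and (c), we may assume by passing to subsequences that $q\to q_0\in[0,1]$.

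*Reduction to one vertex.* Let $\beta=O(q^{3/2})$ have the following property.

$(\ast)$ For each fixed $a\in(0,1)$ there is a constant $L$ such that, for $|S|=\lfloor an\rfloor$, the vector $\beta\mathbf 1_S$ is within $o(\beta)$ of $\mathcal A_L$ in the maximum norm.

Fix a large even integer $m$ and put $\varepsilon=1/m$. Choose one $L$ that serves $a=\varepsilon,2\varepsilon,\dots,1-\varepsilon$.

Any $S$ with $|S|\le n/2$ lies in a set of one of these sizes with at most $\varepsilon n+1$ additional elements. Averaging over permutations of $S^c$ shows that $\beta\mathbf 1_S$ is within $3\varepsilon\beta$ of $\mathcal A_L$ for large $n$. If $|S|>n/2$, take a subset instead and average over permutations of $S$.

By Lemma 5(i) and convexity, with high probability,
$$\text{every }\delta\in[0,\beta]^n\text{ satisfies }\|\delta-\mathcal G(X)\|_\infty\le5\varepsilon\beta\text{ for some }X\in\mathcal C_L.\tag{9}$$
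By Lemma 5(ii), an error of this size can be removed with a matrix of norm $O(\varepsilon)$. The implied constant does not depend on $L$.

*The case $q_0=0$.* Let $f:\mathbb R\to[-L,1]$ be continuous, with
$$\int f\,d\mu_{sc}=0,\qquad\gamma:=\int xf(x)\,d\mu_{sc}>0 .$$
Put $X=f(D/s)$, with $D$ and $s$ as in (F2). By symmetry, $\mathbb E\,\mathcal G(X)$ takes one value $e_1$ on $S$ and one value $e_0$ on $S^c$. The expected second spectral moment of $D/s$ is bounded, so (F2) gives
$$e_1-e_0=\frac1n\mathbb E\langle X,D\rangle=(1+o(1))\gamma qs\ge(2\gamma-o(1))q^{3/2}.$$

The sample covariance over $S^c$ differs from $I$ by $o(d)$ in expected nuclear norm. Thus $e_0=n^{-1}(\mathbb E\operatorname{tr}X+o(d))=o(q)$. The matrix $X-(e_0/q)I$ lies in $(1+o(1))\mathcal C_L$, and its image under $\mathcal G$ has mean $(e_1-e_0)\mathbf 1_S$. After scaling, $(\ast)$ holds with this $L$ and $\beta=2\gamma'q^{3/2}$, for every fixed $\gamma'\in(0,\gamma)$.

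By (F1), $W\mathcal C_LW\subset(1+o(1))\mathcal C_L$. Correcting the error in (9) gives
$$[0,\beta]^n\subset(1+O(\varepsilon))\mathcal V(\mathcal C_L).$$
For $L=1$, odd approximations of the sign function make $\gamma$ approach $\int|x|\,d\mu_{sc}=8/(3\pi)$. By Lemma 1, this proves (c).

For large $L$, take $f=1-f_0$, where $f_0$ is a continuous probability density with respect to $\mu_{sc}$ concentrated near $-2$. Then $\gamma$ approaches $2$, which proves (b) in this case.

*The case $0<q_0<1$.* Fix $0<\beta<\beta_\star(q_0)$, and put $x=\sqrt{q_0}$ and $x'=\sqrt{q_0-\beta}$. As in the proof of Theorem 1, the condition on $\beta$ means
$$\frac{x-x'}{x+x'}<\sqrt{q_0}=\sin\psi .$$
In the notation of (F3), define $\varphi'\in(0,\varphi)$ by $\tan\varphi'=(x'/x)\tan\varphi$. Then
$$\sin(\varphi-\varphi')=\frac{x-x'}{x+x'}\sin(\varphi+\varphi')<\sin\psi .$$
Consequently, the number
$$\sin^2\varphi'=\frac{ax'^2}{ax'^2+(1-a)x^2}$$
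lies strictly between the least point of the support of $\nu$ and its mean. There is therefore a continuous $f\ge0$ on $[0,1]$ with
$$q_0\int\lambda f(\lambda)\,d\nu=ax'^2,\qquad q_0\int(1-\lambda)f(\lambda)\,d\nu=(1-a)x^2 .$$

Put $Z=W^{-1}f(J)W^{-1}$ if $\|W^{-1}\|\le2/(1-\sqrt{q_0})$, and $Z=0$ otherwise. Then $I-Z\in\mathcal C_L$ for a constant $L$. By symmetry, (F1) and (F3), the entries of $\mathbb E\,\mathcal G(Z)$ tend to $x'^2$ on $S$ and to $x^2$ on $S^c$. Hence $\mathbb E\,\mathcal G(I-Z)=\beta\mathbf 1_S+o(1)$, which is $(\ast)$.

Given $X$ from (9), put $X'=I-W(I-X)W\preceq I$. By (F1), uniformly in $i$,
$$\mathcal V(X')_i-\mathcal G(X)_i=\ell_i-\|g_i\|^2/n=o(1).$$
After correction, every $\delta\in[0,\beta]^n$ equals $\mathcal V(X'')$ for some $X''\preceq(1+O(\varepsilon))I$. This proves (b) in this case.

*The case $q_0=1$.* For $\delta\in[0,1]^n$, take $X=V^T\operatorname{Diag}(\delta)V\in\mathcal C_1$. Since $\sum_j\langle v_i,v_j\rangle^2=\ell_i$, we have $|\mathcal V(X)_i-\delta_i|\le1-\ell_i^2=o(1)$ uniformly. Lemma 5(ii) gives $\beta_+\ge\beta_0\ge1-o(1)$, and $\beta_\star(1)=1$. $\blacksquare$

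### D. Case Study

Consider the example $\hat\Omega=uu^T$ with $u=(4,2,1)^T$ from [1]. Here $\sigma=21$ and $(\sigma\ell_i)=(5,17,20)$. View $VZV^T$ in (4) as a Gram matrix that annihilates $u$. It exists exactly when
$$4\sqrt{5-\delta_1},\qquad2\sqrt{17-\delta_2},\qquad\sqrt{20-\delta_3}$$
are real and satisfy the triangle inequalities. This is the exact region of tightness for the best surrogate.

The largest cube $(0,t]^3$ in this region satisfies $4\sqrt{5-t}+\sqrt{20-t}=2\sqrt{17}$, so $t\approx3.88$. The ball of radius $3.12$ found in [1] contains such a cube only for $t$ up to about $1.80$. Theorem 1 gives the bound $13.9$, so it can be loose for a particular small matrix.

The larger experiment in [1] uses $r=n/2$. At this ratio, Theorem 3 gives $\beta_+\to6\sqrt2-8\approx0.485$. By Theorem 1, no covariance of any size has a larger value at this ratio.

## V. Comparison with Existing Results

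### A. The Euclidean Ball

By (4), tightness requires $\delta_i\le\sigma\ell_i$, and $\min_i\ell_i\le q$. The ball in Corollary 1 of [1] therefore has radius at most $q\sigma$. A cube inside its nonnegative part has side at most
$$q\sigma/\sqrt n=q^{3/2}\sigma/\sqrt d .$$
Under the assumptions of Theorem 3(a), the same program is thus tight on a cube at least $c_\eta\sqrt d$ times wider.

Under the assumptions of Theorem 3(c), replacing (2) by (3) with $F=F_r$ gains a further factor tending to $3\pi/4$. No other convex surrogate gains more.

### B. Trace Minimization

Success of trace minimization does not depend on the noise and is equivalent to an ellipsoid fitting property [4]. For a uniformly random kernel, it succeeds with high probability when $d\ge(2+\varepsilon)\sqrt n$ and fails when $d\le(2-\varepsilon)\sqrt n$ [16], [17], [18]. It does not certify the value of (1), so Theorem 1 places no limit on it.

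The range $(\sqrt2+\varepsilon)\sqrt n\le d\le(2-\varepsilon)\sqrt n$ is of particular interest, because trace minimization fails there while (2) succeeds for small noise. In this range, Theorem 3(a) shows that the largest cube of tightness has side $\Theta(n^{-3/4})\sigma$, both for (2) and for the best surrogate.

### C. Random Quadratic Interpolation

The splitting of a dual vector into large and small coordinates, used in Section IV, also appears in [16], [18]. Lemma 5(ii) is a variant of the interpolation estimate of Koehler and Sohn [18, Theorem 1.9]. Their estimate treats subgaussian vectors with $n/d^2\to\alpha\in(0,1/2)$ and fits the data up to a common additive constant. Here we need exact values and the range $n=o(d^2)$. Those papers concern random vectors, whereas Theorems 1 and 2 hold for every kernel.

## VI. Conclusion and Future Work

For every covariance, a box on which a convex surrogate relaxation is tight has geometric mean side at most $4q^{3/2}\sigma/(1+\sqrt q)^2$. A uniformly random kernel and one SDP attain this bound asymptotically when $d^2/n\to\infty$. If also $q\to0$, the best constant for cubes under the program of [1] is $16/(3\pi)$ in place of $4$.

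We have not determined the best constant when $n$ is proportional to $d^2$, or the best constant for (2) at a fixed $q\in(0,1)$. Lifted relaxations that use products of the constraints are not covered by Theorem 1, and it would be useful to know how much noise they can tolerate.
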